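# Stealthy Secret Key Generation with Ideal but Recognizable Public-Key Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Janda and Jorswieck found that making the public discussion stealthy does not lower the secret key capacity of a degraded source. We ask what changes when Alice and Bob may also use public-key cryptography and the warden Willie has limited computing power. Cryptography is modeled by an oracle that produces envelopes. Everyone can seal and recognize an envelope, but only Alice and Bob can open one. Willie is passive, all oracle calls are classical, no envelope is distributed in advance, and the innocent traffic is independent of the oracle and the source.

Alice and Bob have $n$ source samples and $2^{nR}$ oracle calls. A rate $E$ is achievable if they can generate an $nE$-bit key that stays secret and stealthy against $2^{nE}$ calls. Without stealth every rate is achievable. With stealth, we bound the capacity for all finite sources and prove that for degraded sources it equals
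$$I(X;Y)-I(X;Z)+2R .$$
The converse allows any number of rounds. The matching scheme uses only hashing and never opens an envelope. As a consequence, key exchange with a pseudorandom transcript has no fully black-box construction from public-key encryption or oblivious transfer. It is also impossible with only a sparsely encoded generic group or recognizable ideal obfuscation. Finally, in the standard model, such a key exchange with a constant number of messages implies non-uniform, infinitely-often, semi-honest oblivious transfer.

## I. Introduction

Covert communication needs a secret key when the warden has the better channel [4]. A visible key agreement would expose the system before it starts. Lin, Janda and Jorswieck [1] therefore introduced stealthy secret key generation (SSKG), in which the discussion of the source model [5], [6] must look like innocent traffic in the sense of effective secrecy [3]. They showed that the classical capacity bounds survive this constraint, so that stealth costs nothing for degraded sources. Keyless schemes were developed in [2], and covert key generation over noisy channels was studied in [8].

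These results treat a warden with unlimited computing power. Against a bounded warden, ordinary key generation needs no correlated source, because a public-key cryptosystem suffices. Can the same tool replace the first phase of the system in [1], or supply the initial key assumed there? If it cannot, how much stealth does computation add to what the source provides?

Some particular cryptosystems do give stealth. Von Ahn and Hopper [9] built steganographic key exchange from number-theoretic assumptions, and special encodings make points of suitable elliptic curves look uniform [11]. Horel et al. [10] take key exchange with a pseudorandom transcript as their assumption. These constructions rely on protocol messages that can be made to look random. The security definitions of encryption and key exchange promise nothing of this kind. Still, the parties might split, mask or gradually reveal their messages over many rounds. We know of no earlier result that rules out a generic method of this sort.

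For hashing alone, without stealth or a source, Merkle's puzzles [12] turn $q$ oracle calls into security against about $q^2$ calls. Barak and Mahmoody [14], improving on [13], proved this optimal. Neither result settles our question. Merkle's protocol is detected as soon as one puzzle is solved, which takes about $q$ calls. The attacks of [13], [14] cannot recover the key once public-key encryption is available. Limits of ideal encryption were proved for oblivious transfer and secure computation in [15], [16]. Tyagi and Narayan [17] identified the secret key capacity with the exponent of the number of guesses needed to find common randomness, in a model where the terminals have no cryptographic oracle.

We prove the following results. The first three concern the oracle model of Section II.

- We give single-letter bounds on the SSKG capacity against a query-bounded warden. They meet for degraded sources, where the capacity is that of [1] plus twice the computation rate.
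- We construct a stealthy counterpart of Merkle's puzzles. With an $s$-bit shared secret and $q$ calls, it withstands about $2^sq^2$ calls of Willie. For keys somewhat longer than $s$, this is optimal up to factors polynomial in $s$ and $\log q$, even with ideal but recognizable public-key cryptography.
- We separate stealthy key exchange, with any polynomial number of rounds, from the usual public-key primitives.
- In the standard model, pseudorandom key exchange with a constant number of messages yields non-uniform, infinitely-often, semi-honest oblivious transfer.

Section II gives the model. Section III states and proves the capacity result. Section IV treats key exchange without a source, and Section V concludes.

*Notation:* $X-Y-Z$ denotes a Markov chain. The logarithm $\log$ has base 2, and $\ln$ is natural. Entropies and mutual informations are in bits, and the divergence $D(\cdot\|\cdot)$ is in nats. The intrinsic information [7] is $I(X;Y\!\downarrow\! Z)=\inf I(X;Y|\bar Z)$, where the infimum is over channels from $Z$ to a finite $\bar Z$. It is at most $\min\{I(X;Y),I(X;Y|Z)\}$.

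## II. Preliminaries and System Model

Fix an integer $\sigma\ge1$ and put $\nu=2^{-\sigma}$. A *content* is a binary string $w$ of length at least $\sigma$. Its *envelope* $h(w)$ is a uniform string of length $3|w|$, drawn independently for each $w$. The oracle answers three kinds of calls:

- $\mathsf{seal}(w)$ returns $h(w)$;
- $\mathsf{test}(\ell)$ tells whether $\ell$ is an envelope;
- $\mathsf{open}(\ell)$ returns the first $w$ with $h(w)=\ell$, or $\perp$ if there is none.

**Lemma 1.** The map $h$ is injective with probability at least $1-\nu$. Given the values of $h$ on a finite set $J$, a fixed string is the envelope of a content outside $J$ with probability at most $\nu$.

*Proof.* The union bounds are $\sum_{j\ge\sigma}2^{2j-1}2^{-3j}=\nu$ and $2^{j}2^{-3j}\le\nu$, respectively. ∎

Alice, Bob and Willie observe $X^n$, $Y^n$ and $Z^n$, drawn i.i.d. from a finite source $P_{XYZ}$ independently of $h$. Alice and Bob have independent private coins from finite sets. They exchange messages $\mathbf F=(F_1,\dots,F_r)$ over finite alphabets in a fixed speaking order. Each makes at most $q$ calls to $\mathsf{seal}$ and $\mathsf{open}$, whatever messages and answers it receives. They output $\kappa$-bit keys $K$ and $\hat K$, and $P_e=\Pr[K\ne\hat K]$.

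Willie knows the protocol and makes at most $k$ calls to $\mathsf{seal}$ and $\mathsf{test}$. Computation other than oracle calls is free for everybody. Innocent traffic $\tilde{\mathbf F}$ follows a *cover* distribution $Q_{\mathbf F}$ and is independent of the source and of $h$. Let $\tilde K$ be an independent uniform key. Define
$$\Delta(k)=\sup_{\mathcal D}\Big|\Pr[\mathcal D(Z^n,\mathbf F,K)=1]-\Pr[\mathcal D(Z^n,\tilde{\mathbf F},\tilde K)=1]\Big|, \tag{1}$$
where $\mathcal D$ ranges over Willie's strategies with at most $k$ calls. This is the query-bounded form of effective secrecy. It accounts for uniformity, secrecy and stealth together.

**Definition 1.** Fix a sequence $\sigma=\sigma_n$ with $\sigma_n/n\to\infty$. A rate $E$ is *achievable at computation rate* $R\ge0$ if there are protocols and covers with $q=\lceil2^{nR}\rceil$ and $\kappa=\lceil nE\rceil$ such that $P_e\to0$ and $\Delta(2^{nE})\to0$. The supremum of these rates is $C(R)$.

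**Remark 1.** Without stealth, that is, with $\mathbf F$ in place of $\tilde{\mathbf F}$ in (1), every rate is achievable at $R=0$. Alice seals the key together with $\sigma_n$ random bits and sends the envelope, and Bob opens it.

**Remark 2.** The call $\mathsf{open}$ is stronger than any real cryptosystem, which strengthens the converse. The call $\mathsf{test}$ expresses that a secure cryptosystem may have recognizable keys and ciphertexts. Schemes that exploit a special encoding, such as [9], [11], lie outside the model.

## III. Main Result and Proof

**Theorem 1.** For every finite source and every $R\ge0$,
$$\max\{0,\;I(X;Y)-I(X;Z),\;I(X;Y)-I(Y;Z)\}+2R\;\le\;C(R)\;\le\;I(X;Y\!\downarrow\! Z)+2R. \tag{2}$$
The lower bound is attained with a uniform cover and without calls to $\mathsf{open}$. At any rate $E$ above the upper bound, all protocols and covers satisfy $\liminf_n\,[P_e+\Delta(2^{nE})]\ge1$.

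If $X-Y-Z$, then $I(X;Y|Z)=I(X;Y)-I(X;Z)$, and the bounds coincide.

**Corollary 1.** If $X-Y-Z$, then $C(R)=I(X;Y)-I(X;Z)+2R$. If $I(X;Y\!\downarrow\! Z)=0$, and in particular if there is no source, then $C(R)=2R$.

**Remark 3.** The capacity of [1] thus acquires a second meaning. For a degraded source it is exactly the amount by which the source raises the exponent of Willie's work. The ability to open envelopes, which makes the capacity infinite in Remark 1, adds nothing to this exponent.

The two bounds are proved in turn. Each follows from a non-asymptotic statement.

### A. Lower Bound of $C(R)$

As in Merkle's protocol, Alice and Bob choose random sets and derive the key from a common element. The difficulty is to find this element unnoticed. They take turns publishing weak filters. Each filter passes all the sender's remaining candidates, but also a fixed fraction of all other points, so the candidates stay hidden among points that pass by chance. We encode a filter by polynomial interpolation, as is done in private set intersection [23].

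**Theorem 2.** Suppose that Alice and Bob share a uniform $s$-bit secret $S$, $s\ge0$, independent of $h$ and of Willie's observation. Let $q\ge16$, $r\ge2$, $d\ge1$ and $\kappa\ge1$ be integers, and put
$$\epsilon_0=q\,2^{-(r-1)d}+1/q+2e^{-q/6}.$$
There is an $r$-message protocol with a uniform cover, using at most $q$ calls to $\mathsf{seal}$ per party and no other calls, such that $P_e\le\epsilon_0$ and, for all $k$,
$$\Delta(k)\le\epsilon_0+2k\nu+6\ln q\,\sqrt{\frac{r\,2^d\,k}{2^s q^2}}. \tag{3}$$

*Proof.* Put $N=\lfloor q^2/(4\ln q)\rfloor$ and $p=q/(2N)$. Then $Np^2\ge\ln q$ and $p\le\min\{1/2,\,3\ln q/q\}$. Let $d_1=d$ and $d_t=2d$ for $2\le t\le r$.

Encode the pairs $(i,j)$, with $i\in\{0,1\}^s$ and $j\in\{1,\dots,N\}$, as contents of one length $m\ge\max\{\sigma,(2r-1)d+\kappa\}$. From the first $m$ bits of the envelope of $(i,j)$, cut disjoint fields $G_t(i,j)$ of $d_t$ bits, $1\le t\le r$, and a key field of $\kappa$ bits. Identify the points $j$ with distinct elements of a field $\mathbb F$ of characteristic two and size at least $\max\{N,2^{2d}\}$. Let $\pi_t$ return the first $d_t$ bits of a field element.

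*Protocol.* Each party puts each point into its set independently with probability $p$, and seals $(S,j)$ for all $j$ in its set. A party whose set has more than $q$ points makes no calls and acts arbitrarily. Alice speaks in odd rounds and Bob in even rounds. Initially all points of both sets are *alive*.

In round $t$ the speaker sends the coefficients of a polynomial $f_t$ of degree less than $q$. It is chosen uniformly subject to
$$\pi_t(f_t(j))=G_t(S,j) \tag{4}$$
for all alive points of the speaker. The listener discards those of its own points that violate (4). After round $r$, each party outputs the key field of $(S,j)$ for its smallest alive point $j$, or an arbitrary key if it has none.

*An equivalent experiment.* Define the *pattern* of $(i,j)$ by
$$V_t(i,j)=G_t(i,j)\oplus\pi_t(f_t(j)),\qquad 1\le t\le r .$$
Fix $S$, two sets of size at most $q$, and the polynomials and fields of the rounds before $t$. The fields $G_t$ are then still uniform. By interpolation, the number of solutions of (4) does not depend on its right-hand sides. Hence $(f_t,G_t)$ is uniform over all pairs that satisfy (4).

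The same law therefore results from the following *planted experiment*. Draw all $f_t$ uniformly and independently. Set $V_t(i,j)=0$ if $i=S$, the point $j$ belongs to the set of the speaker of round $t$, and all earlier entries of its pattern are zero. Draw every other $V_t(i,j)$ uniformly. We use this description for sets of every size. In it, the polynomials are independent of $S$, the sets and the patterns.

*Reliability.* Each set has mean size $q/2$, so it exceeds $q$ with probability at most $e^{-q/6}$ by the Chernoff bound. The sets are disjoint with probability $(1-p^2)^N\le1/q$. A common point stays alive to the end. A point of only one set must pass at least $(r-1)d$ uniform check bits of the other party. The expected number of such survivors is thus at most $q2^{-(r-1)d}$.

Let $K^*$ be the key field of the smallest common point, or a fresh uniform string if there is none. Then $K=\hat K=K^*$ except with probability $\epsilon_0$. At the same cost $\epsilon_0$, we may give Willie the planted experiment with the key $K^*$.

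*Stealth and secrecy.* Answer each of Willie's tests positively only if he has already obtained that string from $\mathsf{seal}$. The protocol never uses the last $2m$ bits of its envelopes. Given all the bits that it does use and all envelopes that Willie has obtained, an answer is therefore wrong with probability at most $2^m2^{-2m}\le\nu$. Lemma 1 gives the same bound for strings of other lengths. This costs $k\nu$ in each of the two experiments in (1).

Arrange the patterns in an array with $2^s$ rows and $N$ columns. In row $S$, replace the entries of the common points by a symbol $\star$. Given $S$, the entries are independent. Those in row $S$ have a common law $\mu$, and all others have the uniform law $U$ on patterns. Appendix I shows that
$$D(U\|\mu)\le 6r2^dp^2. \tag{5}$$

The pair $(\mathbf F,K^*)$ is uniform. It is independent of $S$, of the array, and of all envelope bits outside the fields $G_t$, apart from the key fields at the starred entries. Until Willie seals a starred entry, his view can thus be simulated from independent randomness and at most $k$ probes of the array. The same simulation on an all-uniform array produces the innocent experiment of (1), in which $\star$ never occurs. His remaining advantage is therefore at most the total variation distance between the two simulated views.

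Let $k_i$ be the expected number of distinct probes of row $i$ when the array is all uniform, so that $\sum_ik_i\le k$. By the chain rule, the divergence from the all-uniform view to the view with $S=i$ equals $k_iD(U\|\mu)$. The distance is thus at most
$$2^{-s}\sum_i\sqrt{k_iD(U\|\mu)/2}\;\overset{(a)}{\le}\;\sqrt{2^{-s}k\,D(U\|\mu)/2}\;\overset{(b)}{\le}\;6\ln q\,\sqrt{\frac{r2^dk}{2^sq^2}},$$
where the first expression comes from Pinsker's inequality; (a) is Jensen's inequality; and (b) uses (5) and $p\le3\ln q/q$. ∎

*Proof of the lower bound in (2).* Suppose first that $E_0=I(X;Y)-I(X;Z)>0$, and fix a small $\gamma>0$. As in the standard one-way scheme [5], [6], Alice applies a two-universal hash to $X^n$. She obtains a message $F_0$ of rate $H(X|Y)+\gamma$ and a string $S$ of rate $E_0-2\gamma$. The total rate is $H(X|Z)-\gamma$.

By Slepian–Wolf coding and the leftover hash lemma, some fixed hash has two properties. Bob recovers $X^n$ from $(F_0,Y^n)$ with probability tending to one. Moreover, $(F_0,S)$ is within $o(1)$ in total variation of being uniform and independent of $Z^n$. At a cost of $o(1)$ we may therefore treat $S$ as the secret of Theorem 2.

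If $R=0$, take the key from $S$. If $R>0$, apply Theorem 2 with $d=1$ and $r=2\lceil\log q\rceil+1$. Then $P_e\to0$, and $\Delta(2^{nE})\to0$ for every $E<E_0-2\gamma+2R$. Let $\gamma\to0$. Exchanging Alice and Bob gives the third term of the maximum in (2), and $s=0$ gives the first. ∎

**Remark 4.** For fixed $r\ge2$, take $d=\lceil(nR+\log n)/(r-1)\rceil$. This achieves the lower bound with $(2-\frac1{r-1})R$ in place of $2R$. Every rate below the lower bound in (2) is therefore achieved with a bounded number of messages.

### B. Upper Bound of $C(R)$

The next theorem is stated for arbitrary finite observations $A$, $B$ and $Z$ of Alice, Bob and Willie.

**Theorem 3.** Let $\Gamma\ge1$, $0<\epsilon\le1/2$, and
$$\delta=\Pr\big[P(A,B|Z)>\Gamma\,P(A|Z)P(B|Z)\big],\qquad k=13\,\Gamma q^2\epsilon^{-2}\log(\Gamma/\epsilon^2).$$
For every protocol with at most $q\ge1$ calls per party, every number of messages and every cover,
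$$P_e+\Delta(k)\ge1-\delta-6\epsilon-\frac{\Gamma}{\epsilon}\,2^{-\kappa}-2k\nu. \tag{6}$$

Willie does not try to compute the key, which Remark 1 shows to be impossible. He analyzes each party as if it were talking to innocent traffic. In that situation opening is useless, because a party knows the contents of its own envelopes. We show that the real execution is dominated by these two simpler ones until Willie has evidence against innocence.

The proof uses three known ideas: learning likely queries [13], [14], testing likely ciphertexts [15], [16], and comparing a source with a conditionally independent one [18]. The comparison with innocent partners is what allows them to be applied when both parties can invert the oracle.

*Proof.* Include the private coins in $A$ and $B$, which leaves $\delta$ unchanged. Fix $Z=z$. All estimates below are conditional on $z$ and are averaged at the end.

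Append two messages to the protocol. First Bob makes his last calls, computes $\hat K$ and sends a constant. Then Alice makes her last calls and sends $K$. Extend the cover by the same constant and a uniform key. Let $Q(f_t|f^{t-1})$ be its conditional laws, chosen arbitrarily after prefixes of probability zero. By (1), Willie receives this extended transcript. He reads it in order.

*1) Four experiments.* An *isolated* party answers its calls $\mathsf{open}(\ell)$ by itself. It returns a content that it has already sealed into $\ell$, or $\perp$ if there is none. Consider the following experiments, each with a random $h$:

- $\mathsf P$: the two isolated parties interact, with inputs drawn from $P_{AB|z}$;
- $\mathsf A$: isolated Alice runs on an input from $P_{A|z}$, and Bob's messages are drawn from $Q(\cdot|f^{t-1})$;
- $\mathsf B$: the same with the roles exchanged;
- $\mathsf Q$: all messages are drawn from the cover.

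A *foreign opening* is a call of $\mathsf{open}$ on an envelope that the caller has not itself obtained from $\mathsf{seal}$. If $h$ is injective, the true execution agrees with $\mathsf P$ until the first foreign opening.

*2) Willie's strategy.* The *items* held by a party are the contents it has sealed and the envelopes returned to it. We regard these as two distinct types. A party holds at most $2q$ items. Put
$$\theta=\frac{\epsilon^2}{\Gamma q},\qquad M_0=\lceil4q/\theta\rceil,\qquad M=M_0\lceil\log(\Gamma/\epsilon^2)\rceil .$$
Then $2M\le k$.

Willie keeps a *record* $e$, consisting of the messages read and the items he has *listed*, in chronological order. After each message, he repeatedly selects the first unlisted item that satisfies
$$\mathsf A(\text{Alice holds it}\mid e)\ge\theta\quad\text{or}\quad\mathsf B(\text{Bob holds it}\mid e)\ge\theta. \tag{7}$$
Holding refers to the time of the last message in $e$, and a probability conditioned on a null event counts as zero. The selection is *charged* to Alice if the first inequality holds, and otherwise to Bob.

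If the item is a content, Willie seals it and lists it together with its envelope. If it is a candidate envelope, he lists it and tests it. The result of the test is not part of the record. When no unlisted item satisfies (7), he reads the next message.

This defines the record process in all four experiments by induction on its length. The process is finite, since only finitely many items can be held. Write $\mathsf A(e)$ for the probability that it passes through $e$ in $\mathsf A$, and similarly for the other experiments.

After each new entry, Willie stops and raises an *alarm* if a test was positive, or if
$$\mathsf Q(e)=0\quad\text{or}\quad\max\{\mathsf A(e),\mathsf B(e)\}>\mathsf Q(e)/\epsilon. \tag{8}$$
Otherwise, he *gives up*, without an alarm, if he is about to charge more than $M$ selections to one party. He thus makes at most $k$ calls. Probabilities of records always refer to the process without these stopping rules.

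*3) False alarms.* The records at which $\mathsf A(e)>\mathsf Q(e)/\epsilon$ holds for the first time are mutually exclusive. Their total probability in $\mathsf Q$ is therefore at most $\epsilon$. The same is true with $\mathsf B$ in place of $\mathsf A$. In $\mathsf Q$, the record depends on $h$ only through the listed contents, and a tested string is not among their envelopes. Lemma 1 gives
$$\mathsf Q(\text{alarm})\le2\epsilon+k\nu. \tag{9}$$

*4) The number of selections.* In $\mathsf A$, an item charged to Alice is held by her with conditional probability at least $\theta$. The selected items are distinct, and she holds at most $2q$. Given any record, the expected number of later charges to her is thus at most $2q/\theta$. By Markov's inequality, $M_0$ further charges occur with conditional probability at most $1/2$. Applying this after every $M_0$ charges gives
$$\mathsf A(\text{more than }M\text{ charges to Alice})\le\epsilon^2/\Gamma. \tag{10}$$
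The same bound holds for Bob in $\mathsf B$.

*5) A product formula.* Let Willie process each message before the parties continue. This is only a convention, since the oracle does not change. A *state* $(u,v,e)$ consists of Alice's input $a$ with her calls and answers so far, the corresponding data of Bob with input $b$, and the record.

Let $J_A$, $J_B$ and $J_W$ be the sets of contents sealed by Alice, Bob and Willie. The state is *separated* if $J_A\cap J_B\subseteq J_W$. Put $\omega(J)=\prod_{w\in J}2^{-3|w|}$. Let $Q_A$ and $Q_B$ be the products of $Q(f_t|f^{t-1})$ over the messages of Alice and of Bob in $e$.

The decisions of the isolated parties and of Willie's selection rule are determined by the inputs, the messages and the values of $h$ on sealed contents. Hence a state that is possible in $\mathsf P$ satisfies
$$\begin{aligned}
\mathsf P(u,v,e)&=P(a,b|z)\,\omega(J_A\cup J_B\cup J_W), &\mathsf Q(e)&=\omega(J_W)\,Q_AQ_B,\\
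\mathsf A(u,e)&=P(a|z)\,\omega(J_A\cup J_W)\,Q_B, &\mathsf B(v,e)&=P(b|z)\,\omega(J_B\cup J_W)\,Q_A .
\end{aligned}$$
For a separated state, $(J_A\cup J_W)\cap(J_B\cup J_W)=J_W$, and therefore
$$\mathsf P(u,v,e)\,\mathsf Q(e)=\frac{P(a,b|z)}{P(a|z)P(b|z)}\,\mathsf A(u,e)\,\mathsf B(v,e). \tag{11}$$

Call the inputs *typical* if the fraction in (11) is at most $\Gamma$. Call a state *regular* if it is separated, its inputs are typical, and (8) does not hold. For regular states, (11) gives
$$\mathsf P(u,v,e)\le\frac\Gamma\epsilon\,\mathsf A(u,e)\,\mathsf B(v|e),\qquad \mathsf P(u,v,e)\le\frac\Gamma\epsilon\,\mathsf B(v,e)\,\mathsf A(u|e). \tag{12}$$

*6) Missed detection.* Follow $\mathsf P$ with typical inputs until an alarm is raised or one of the following events occurs:

- $\mathcal E_1$: a party seals an unlisted content, or opens an unlisted envelope, that the other party holds;
- $\mathcal E_2$: a party makes a foreign opening of the envelope of a listed content;
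- $\mathcal E_3$: a party opens the envelope of a content that nobody has sealed;
- $\mathcal E_4$: Willie gives up;
- $\mathcal E_5$: the last message is recorded without an alarm and equals $\hat K$.

Until $\mathcal E_1$ occurs, all states are separated. The first of these events therefore occurs at a regular state. We bound the probability that each one is the first.

Consider the $j$-th call of Alice. The pairs $(u,e)$ that immediately precede it are mutually exclusive in $\mathsf A$, and each determines the argument of the call. At that moment no unlisted item satisfies (7). By the first inequality in (12), the call causes $\mathcal E_1$ with probability at most $\Gamma\theta/\epsilon=\epsilon/q$.

Whether the call causes $\mathcal E_2$ is determined by $(u,e)$. In $\mathsf A$, Alice's view depends on $h$ only through the contents she has sealed. Her call is thus a foreign opening with probability at most $\nu$, by Lemma 1. By (12), it causes $\mathcal E_2$ in $\mathsf P$ with probability at most $\Gamma\nu/\epsilon$. Lemma 1, applied given the state, bounds $\mathcal E_3$ by $\nu$ per call. Bob's calls are symmetric.

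By (10) and (12), the event $\mathcal E_4$ contributes at most $2(\Gamma/\epsilon)(\epsilon^2/\Gamma)=2\epsilon$. In $\mathsf B$, the last message is uniform and independent of $\hat K$. By the second inequality in (12), $\mathcal E_5$ contributes at most $\Gamma2^{-\kappa}/\epsilon$. The five events together have probability at most
$$4\epsilon+\frac\Gamma\epsilon2^{-\kappa}+2q\nu\Big(1+\frac\Gamma\epsilon\Big). \tag{13}$$

Every foreign opening before Willie stops falls under $\mathcal E_1$, $\mathcal E_2$ or $\mathcal E_3$. Indeed, if neither $\mathcal E_2$ nor $\mathcal E_3$ applies, the other party holds the envelope and Willie has not obtained it by sealing. He has not tested it either, since that would have raised an alarm. So it is unlisted, and $\mathcal E_1$ applies.

Now take a true execution with injective $h$, typical inputs, equal keys and no alarm. If none of $\mathcal E_1,\dots,\mathcal E_4$ occurs in the corresponding run of $\mathsf P$, the two runs agree to the end, and $\mathcal E_5$ occurs. By (13), Lemma 1 and $1+2q(1+\Gamma/\epsilon)\le k$, the true protocol satisfies
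$$\Pr[\text{no alarm}]\le P_e+\delta+4\epsilon+\frac\Gamma\epsilon2^{-\kappa}+k\nu .$$
Together with (9), this proves (6). ∎

*Proof of the upper bound in (2).* Let $E>I(X;Y\!\downarrow\! Z)+2R$. Choose a channel from $Z$ to $\bar Z$ and $\gamma>0$ such that $E>I(X;Y|\bar Z)+2R+2\gamma$. Willie generates $\bar Z^n$ from $Z^n$.

Apply Theorem 3 to $(X^n,Y^n,\bar Z^n)$ with $\Gamma=2^{n(I(X;Y|\bar Z)+\gamma)}$ and $\epsilon=1/n$. The law of large numbers gives $\delta\to0$. For large $n$ we have $k\le2^{nE}$. The terms $\Gamma2^{-\kappa}/\epsilon$ and $k\nu$ also vanish. Hence $\liminf_n[P_e+\Delta(2^{nE})]\ge1$, which completes the proof of Theorem 1. ∎

**Remark 5.** Suppose that the only shared resource is an $s$-bit initial key. Then $\Gamma=2^s$ and $\delta=0$. If $\kappa-s$ exceeds a sufficiently large constant and $P_e$ is small, Willie obtains advantage $1/2$ with $O((s+1)2^sq^2)$ calls. By Theorem 2, he can be forced to make $\Omega(2^sq^2/\log^3q)$ calls when $q$ is large. Both statements assume that $\sigma$ is large enough for $k\nu$ to be negligible.

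## IV. On the Assumptions Needed for Stealthy Key Exchange

In this section there is no source, and $n$ is a security parameter. A *stealthy key exchange* is a polynomial-time protocol with negligible $P_e$ for which $(\mathbf F,K)$ is computationally indistinguishable from $(\tilde{\mathbf F},\tilde K)$. With a uniform cover, this is the pseudorandom key exchange of [10]. We take the key length to be $n$, since shorter keys can be concatenated.

**Definition 2.** An *envelope oracle* offers $\mathsf{seal}$ and $\mathsf{test}$, with $\sigma=1$, together with finitely many deterministic polynomial-time procedures. These may call $\mathsf{seal}$ and $\mathsf{open}$ internally, and the caller sees only their output.

The usual ideal models with recognizable objects have this form. Below, $sk$, $\rho$ and $\rho'$ are uniform $n$-bit strings.

*Example 1 (encryption and oblivious transfer, cf. [15], [16]).* A public key is $pk=\mathsf{seal}(1,sk)$, and a ciphertext is $\mathsf{seal}(2,pk,x,\rho)$. A procedure returns $x$ to whoever presents the ciphertext and the matching $sk$. For oblivious transfer, the receiver sends $\ell=\mathsf{seal}(3,b,\rho)$ and the sender replies with $\mathsf{seal}(4,\ell,x_0,x_1,\rho')$. A procedure returns $x_b$ to whoever presents the reply and the matching $(b,\rho)$. Apart from events of negligible probability, an attack on either scheme requires guessing an $n$-bit secret.

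*Example 2 (generic groups and obfuscation).* In a group of prime order $p$, represent $g^x$ by $\mathsf{seal}(5,p,x)$. The group operation opens two envelopes and seals the sum of the exponents. This is Shoup's model [20] with a sparse encoding. For ideal obfuscation [21], a circuit $c$ is represented by $\mathsf{seal}(6,c,\rho)$, and a procedure evaluates it on a given input.

**Theorem 4.** Fix an envelope oracle and any covers independent of $h$. Consider key exchange protocols with $n$-bit keys and $P_e\to0$, in which each party causes at most $q\ge1$ calls, including internal ones. For all large $n$, a warden with $O(q^2)$ calls to $\mathsf{seal}$ and $\mathsf{test}$ has advantage at least $0.9$.

Consequently, stealthy key exchange has no fully black-box construction [19] from a primitive that is implemented securely, against polynomially many calls and with probability one, by an envelope oracle. This includes public-key encryption and oblivious transfer.

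*Proof.* A test by Alice or Bob can be replaced by an opening, so the protocol has the form of Section II. Take $\Gamma=1$, $\delta=0$ and $\epsilon=1/100$ in Theorem 3. Then $k=O(q^2)$. Let $\sigma'$ be the least integer with $2k2^{-\sigma'}\le1/100$.

Willie first seals all contents shorter than $\sigma'$, which takes $O(q^2)$ calls. Given these values, the parties' calls at those lengths are local computation. Theorem 3 therefore applies with $\sigma'$ in place of $\sigma$. After averaging, the alarm probability on the protocol exceeds that on the cover by at least $0.93-o(1)$.

For each large $n$, this difference is at least $1/2$ for a set of maps $h$ of probability at least $0.8$. By Fatou's lemma, with probability at least $0.8$ it is at least $1/2$ for infinitely many $n$. For those $h$, a fully black-box reduction would turn this fixed warden into an attack on the primitive with polynomially many calls. This contradicts security with probability one. ∎

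Our last result uses no oracle. It shows that stealth with few rounds already yields oblivious transfer, which key agreement alone does not give in a black-box way [15]. The construction extends the one in [15] from encryption with obliviously sampled public keys. A related passage from constant-round protocols to infinitely-often oblivious transfer appears in [22] for topology-hiding communication.

**Theorem 5.** Suppose that a stealthy key exchange with a uniform cover and a constant number of messages is secure against polynomial-size circuits. Then there is a non-uniform polynomial-time protocol for oblivious transfer of bits with two properties. It is private against both semi-honest parties, and its error probability is at most $e^{-n/2}$ for infinitely many $n$.

*Proof.* Append $K$ as message $r+1$, sent by Alice. The view of a party at time $t$ consists of its coins and $F_1,\dots,F_t$. Call the party *blind at $t$* if this view is computationally indistinguishable from its view against a partner who sends uniform messages.

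Both parties are blind at $0$. Bob is not blind at $r+1$, since he can compare the last message with $\hat K$. As $r$ is constant, there is a least $t$ at which some party is not blind. The view of the sender $\mathcal S$ of $F_t$ is efficiently computable from its view at $t-1$. So the party that is not blind is the receiver $\mathcal R$ of $F_t$.

Take the true view of $\mathcal R$ at $t-1$ and append a uniform $F_t$. Since $\mathcal R$ is blind at $t-1$, the result is indistinguishable from its view at $t$ against a uniform partner. Hence a polynomial-size circuit, given the true view of $\mathcal R$ at $t-1$, distinguishes the true $F_t$ from a uniform one. Its advantage is at least $n^{-c}$ for some integer $c$ and infinitely many $n$.

The transfer uses two groups of $n^{2c+1}$ independent sessions, each cut off after message $t$. The sender holds bits $x_0,x_1$ and plays $\mathcal S$. In group $i$ it sends the true $F_t$ if $x_i=1$, and a uniform message otherwise. The receiver has the choice bit $b$. It plays $\mathcal R$ in group $b$ and sends uniform messages in the other group. It applies the circuit to the sessions of group $b$ and compares the average with the midpoint of the two acceptance probabilities. Hoeffding's inequality gives the stated error bound.

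Since $\mathcal S$ is blind at $t-1$, a hybrid argument over the sessions shows that $b$ is hidden. In group $1-b$, the receiver's view of a session is just its transcript. With the true $F_t$, this transcript is efficiently computable from the view of $\mathcal S$ at $t-1$ against a uniform partner. By blindness, it is indistinguishable from a prefix of a true transcript, and by stealth, from uniform. The same holds when $F_t$ is replaced by a uniform message. A second hybrid argument shows that $x_{1-b}$ is hidden. ∎

## V. Conclusion

For degraded sources, stealth is free against an unbounded warden. Against a query-bounded warden in the envelope model, it reduces the capacity from infinity to $I(X;Y)-I(X;Z)+2R$. This rate is achieved with the source and a hash function alone. A covert system that needs more must use something outside the model, such as a special encoding, a trusted setup, or innocent traffic that already contains ciphertexts.

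Three questions remain open: the gap in (2) for general sources, the exact capacity with a fixed number of messages, and the effect of quantum oracle calls.

## Appendix I: Proof of (5)

Let $\mu_A$ be the law of the pattern of a point that lies only in Alice's set, and put $L_A=\mu_A/U$. Define $\mu_B$ and $L_B$ likewise. A common point has probability $p^2$ and is marked $\star$. On patterns we therefore have
$$L=\mu/U=(1-p)^2+p(1-p)(L_A+L_B),$$
so that
$$L-1=p(1-p)(L_A+L_B-2)-p^2. \tag{14}$$

Let $\tau$ be the first round in which a pattern is nonzero, with $\tau=r+1$ for the zero pattern. Let $\alpha(t)$ and $\beta(t)$ be the sums of $d_j$ over the rounds $j<t$ of Alice and of Bob. The choice $d_1=d$, $d_j=2d$ ensures $|\alpha(t)-\beta(t)|\le d$.

Under $\mu_A$, the round $\tau$ is never one of Alice's, and $L_A=2^{\alpha(\tau)}$. Moreover, $\mu_A(\tau=t)\le2^{-\beta(t)}$. Hence
$$\mathbb E_U[L_A^2]=\mathbb E_{\mu_A}[L_A]\le\sum_{t=1}^{r+1}2^{\alpha(t)-\beta(t)}\le(r+1)2^d, \tag{15}$$
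and the same bound holds for $L_B$. It follows that
$$\begin{aligned}
D(U\|\mu)=\mathbb E_U[-\ln L]
&\overset{(a)}{\le}\mathbb E_U[1-L]+\mathbb E_U\big[(L-1)^2/L\big]\\
&\overset{(b)}{\le}p^2+p^2\,\mathbb E_U\big[(L_A+L_B-2)^2\big]+\frac{p^4}{(1-p)^2}\\
&\overset{(c)}{\le}2p^2+4p^2\big((r+1)2^d-1\big)\\
&\overset{(d)}{\le}6r2^dp^2,
\end{aligned}$$
where (a) uses $-\ln x\le1/x-1=1-x+(x-1)^2/x$; (b) uses (14), $L\ge(1-p)^2$ and $\mathbb E_UL_A=\mathbb E_UL_B=1$; (c) uses (15), $(x+y)^2\le2x^2+2y^2$ and $p\le1/2$; and (d) uses $r\ge2$. ∎
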